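# The Cost of Centering in Average-Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan, Naik, and Sutton (2021) learn the actual, centered value function of an average-reward MDP from off-policy data by doubling the number of learned quantities. We determine how much of this cost can be removed. We consider all update rules that use one transition at a time and are correct at their fixed points, however nonlinear they may be. With $n$ states and $m$ actions, we show that 1) centered prediction needs exactly $2n-1$ numbers, and the centered value of a single state already needs $2n-6$, 2) centered control needs exactly $nm+n-1$ numbers if the optimal policy is unique, and $2nm$, up to an additive constant, if ties are allowed, and 3) in prediction, each higher-order bias costs exactly $n-1$ more numbers, until the size of the whole model is reached. In prediction, and in control without ties, falling short by a fixed fraction of $n$ forces a constant error, even on rapidly mixing MDPs. All of our upper bounds are attained by almost surely convergent algorithms.

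## 1. Centering in Average-Reward Learning

The Bellman equation of an average-reward MDP determines values only up to an additive constant. The actual differential value function, or *bias*, is the solution whose mean under the policy's stationary distribution is zero. Selecting this solution is called *centering*. On-policy, centering costs one extra number, a running average of the estimated values of the visited states.

Wan, Naik, and Sutton (2021) showed how to center off-policy. Their Differential TD-learning and Differential Q-learning, which build on RVI Q-learning (Abounadi, Bertsekas, & Borkar 2001), learn one table of uncentered values. Their centered algorithms add a second table of the same size, whose only purpose is to produce one scalar, the offset. In control they also assume that the optimal policy is unique. It is natural to ask whether one scalar can really require a whole table.

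Later work on the uncentered algorithms has established stability and convergence for more general MDPs (Wan, Yu, & Sutton 2024) and clarified the role of state-specific step sizes (Blaser, Wang, & Zhang 2026, Antrobius & Zhang 2026). When optimal policies tie, centering becomes the problem of bias optimality (Veinott 1969). Mahadevan (1996) and Boone and Tuynman (2025) learn bias-optimal policies by estimating a model. Yu and Heidt (2026) learn near bias-optimal policies in multichain MDPs with an essentially model-free method. We know of no earlier lower bound on how much an algorithm must learn in order to center.

Our first contribution concerns control. With a unique optimal policy, the second table can be reduced from $nm$ numbers to $n-1$, and no further. With ties, a full second table is necessary, and we give a convergent algorithm for which it is sufficient.

Our second contribution concerns prediction, where the algorithm of Wan et al. turns out to be essentially optimal. One table yields every difference $v_\pi(s)-v_\pi(s')$, but the single number $v_\pi(s)$ needs two.

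Our final contribution places centering in a hierarchy with one table per order. The results are collected below.

| Target | Necessary | Sufficient |
|---|---|---|
| Optimal rate and centered action values, unique optimal policy | $nm+n-1$ | $nm+n-1$ |
| The same, ties allowed | $2nm-2$ | $2nm+1$ |
| Rate and centered values of a target policy | $2n-1$ | $2n-1$ |
| Centered value of one state | $2n-6$ | $2n-1$ |
| Rate and biases of orders $0,\dots,\ell$ | $(\ell+2)(n-1)+1$ | $(\ell+2)(n-1)+1$ |
| An $\ell$-discount optimal policy | $(\ell+2)(nm-n-1)+1$ | $(\ell+2)nm+1$ |

Our starting point comes from property elicitation. There, the dimension of an estimator is bounded below by showing that the level sets of its target contain no large affine subspace (Lambert, Pennock, & Shoham 2008, Ramaswamy & Agarwal 2016, Frongillo & Kash 2021, Finocchiaro, Frongillo, & Waggoner 2021). Our use of second derivatives to exclude such subspaces resembles that of Mignon and Ressayre (2004). The new work lies in finding the exact dimensions for these MDP targets, in turning them into error bounds, and in attaining them.

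## 2. Centering for Control

We consider MDPs with $n\ge2$ states, $m\ge2$ actions, and dynamics $p(s',R\mid s,a)$. We write $P(s'\mid s,a)$ for the transition probabilities and $r(s,a)$ for the expected reward. Let $\mathcal P$ be the set of such MDPs whose rewards lie in $\{-1,1\}$ and whose probabilities are all positive. A lower bound for $\mathcal P$ applies to every larger class.

A stationary policy $\pi$ has transition matrix $P_\pi$, reward vector $r_\pi$, stationary distribution $d_\pi$, and reward rate $g_\pi=d_\pi\cdot r_\pi$. Its centered value function is the unique solution of
$$v_\pi=r_\pi-g_\pi\mathbf 1+P_\pi v_\pi,\qquad d_\pi\cdot v_\pi=0. \tag{1}$$
Let $g_*$ be the optimal reward rate. Among the policies with rate $g_*$, a *bias-optimal* one has the pointwise largest value function $v_*$ (Puterman 1994, Chapter 10). The centered optimal action values are
$$q_*(s,a)=r(s,a)-g_*+P(\cdot\mid s,a)\cdot v_*.$$

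Experience is generated by a known stationary behavior policy $b$ that gives every action positive probability. A *one-step rule with $k$ numbers* keeps a vector $x_t$ in some set $X\subseteq\mathbb R^k$ and updates it by
$$x_{t+1}=x_t+\alpha_t H(x_t,S_t,A_t,R_{t+1},S_{t+1}).$$
Its mean update has the form
$$h(x,p)=\sum_{s,a}\sum_{s',R}p(s',R\mid s,a)\,G(x,d_b,s,a,R,s'), \tag{2}$$
where $G$ is $H$ multiplied by the weight with which $(s,a)$ is updated. This weight is $d_b(s)b(a\mid s)$ for a common step size, $b(a\mid s)$ for state-specific step sizes, and $1$ for pair-specific ones. Different coordinates may use different weights and time scales.

For the lower bounds we take (2) as the definition of a rule. Both $G$ and the rule's *readout* $\varphi(x,d_b)$ are arbitrary functions. The rule is thus given $d_b$ for free, and visit counters are not counted. The class includes one-step TD, gradient-TD, and primal–dual updates with any parameterization, in learning or in planning.

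**Error of a Rule**: A point $x\in X$ is a *fixed point* for $p$ if $h(x,p)=0$. A rule has *error at most $\varepsilon$* on a set $U$ of MDPs if every $p\in U$ has a fixed point, and the readout of every fixed point is within $\varepsilon$ of the target in the maximum norm. The rule is *exact* if $\varepsilon=0$.

A convergence proof by global stability of the ODE $\dot x=h(x,p)$ shows in particular that the rule is exact. The centered algorithms of Wan et al. are exact under their assumptions. They use $2nm$ numbers in control and $2n$ in prediction, once their two scalar estimates are expressed through their tables. We say that an algorithm *converges* if its readout tends to the target almost surely along a single trajectory of $b$.

Our *Distribution-Centered Q-learning* (Algorithm 1) runs Differential Q-learning and estimates the stationary distribution of the greedy policy directly. The estimate is updated only on greedy actions:
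$$\hat d\leftarrow\hat d+\alpha\,\hat d(S)(\mathbf 1_{S'}-\mathbf 1_S).$$
The offset is then $\sum_s\hat d(s)\max_aQ(s,a)$. Learning a stationary distribution off-policy is a known idea (e.g., Hallak & Mannor 2017, Liu et al. 2018). The following theorem shows that nothing smaller can take its place.

**Theorem 1.** *Let $U$ consist of the MDPs in $\mathcal P$ with a unique optimal policy, and let $k_*=nm+n-1$. If a rule with $k<k_*$ numbers has error at most $\varepsilon$ for $(g_*,q_*)$ on $U$, then*
$$\varepsilon\ge\frac1{1600}\min\Big\{1,\frac{k_*-k}{n}\Big\}.$$
*Algorithm 1 has $k_*$ numbers, is exact on $U$, and converges.*

*Proof.* (Sketch; complete proof in Appendices B.1 and C.) While $d_b$ is held fixed, the MDPs that share a given fixed point are described by $k$ affine equations. An affine family of dimension greater than $k$ therefore contains a segment of them, and the target must be nearly constant on this segment.

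Our family has $nm$ reward parameters and $n-1$ transition parameters $y_i$. A change in the reward parameters shows up in the Bellman equation. The parameter $y_i$ raises both the probability of moving from a fixed state to state $i$ and the probability of returning. These two effects multiply, so the offset moves by a positive multiple of $\sum_i y_i^2$. ∎

With ties, different optimal policies can have different offsets, and $q_*$ requires the best of them. Our *Nested Differential Q-learning* (Algorithm 2) makes the second estimator a control algorithm. Its reward is $-\max_aQ(S,a)$, and it maximizes over the actions that are greedy to within a slowly vanishing tolerance. The nested equations are those of Veinott (1969). Boone and Tuynman (2025) use a vanishing tolerance in a model-based method.

**Theorem 2.** *Every rule that is exact for $(g_*,q_*)$ on all of $\mathcal P$ has $k\ge2nm-2$. Algorithm 2 with $\ell=0$ has $2nm+1$ numbers, is exact on $\mathcal P$, and converges.*

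*Proof.* (Sketch; complete proof in Appendices B.5 and C.) Start from an MDP in which all actions tie. We construct a family of dimension $2nm-2$ in which every direction either violates the Bellman equation or, for one of its two signs, increases the bias of some optimal policy. ∎

**Remark**: The centered control algorithm of Wan et al. is thus almost twice as large as necessary, for large $m$, under its uniqueness assumption. It has the right size for the problem without that assumption.

## 3. Centering for Prediction

In prediction a target policy $\pi$ is given. We assume that it differs from $b$ in every state, and we set
$$\sigma=\min_s\tfrac12\sum_a|\pi(a\mid s)-b(a\mid s)|>0.$$
Some such assumption is needed, because centering is nearly free when $\pi=b$. Our *Distribution-Centered TD-learning* (Algorithm 3 with $\ell=0$) is the prediction counterpart of Algorithm 1.

**Theorem 3.** *Let $k_*=2n-1$ if the target is $(g_\pi,v_\pi)$. Let $k_*=2n-6$ if the target is the single number $v_\pi(s_\circ)$ for a given state $s_\circ$. If a rule with $k<k_*$ numbers has error at most $\varepsilon$ on $\mathcal P$, then*
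$$\varepsilon\ge\frac{\sigma^2}{1600}\min\Big\{1,\frac{k_*-k}{n}\Big\}.$$
*Algorithm 3 with $\ell=0$ has $2n-1$ numbers, is exact for both targets, and converges.*

*Proof.* (Sketch; complete proof in Appendices B.1, B.2, and C.) The first bound is proved as in Theorem 1. For the second, $v_\pi(s_\circ)$ depends on two inner products of long vectors. One pairs the successors of $s_\circ$ with their rewards. The other pairs the stationary distribution with the values of the next states. We choose a family in which both become sums of squares with the same sign. ∎

The second bound cannot be explained by the size of the output, which is one number. Nor is it caused by slow mixing or poor coverage. In the MDPs used for Theorems 1 and 3, every transition distribution lies between $\frac12d_b$ and $\frac32d_b$. Even so, a rule with $1.9n$ numbers has an error for $v_\pi(s_\circ)$ that stays bounded away from zero as $n$ grows.

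## 4. Estimating Higher-Order Value Functions

The reward rate and the bias are the first two terms of the Laurent expansion of the discounted value function (Puterman 1994, Chapter 8). Dropping the subscript $\pi$, the terms are $v_{-1}=g\mathbf 1$, $v_0=v_\pi$, and the solutions of
$$(I-P)v_j=-v_{j-1},\qquad d\cdot v_j=0\qquad(j\ge1). \tag{3}$$
The next theorem gives the exact cost of every initial segment of this sequence. It holds in every neighborhood of every MDP, so it does not depend on specially designed examples.

**Theorem 4.** *Let $-1\le\ell\le n-1$, and let $U\subseteq\mathcal P$ be nonempty and open. Every rule that is exact for $(v_{-1},\dots,v_\ell)$ on $U$ has*
$$k\ge(\ell+2)(n-1)+1.$$
*Algorithm 3 has this many numbers, is exact on $\mathcal P$, and converges.*

*Proof.* (Sketch; complete proof in Appendices B.4 and C.) Preserving the equations for $v_0,\dots,v_\ell$ imposes $(\ell+1)n$ linear conditions on a perturbation of the MDP. Keeping $v_\ell$ centered imposes one more linear condition and one quadratic condition. We exhibit a subspace of dimension $n-1-\ell$ on which these last two conditions hold only at zero. ∎

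At $\ell=n-1$ the bound is $n^2$, the number of free parameters of $(P_\pi,r_\pi)$. Because Theorem 4 is local, it also covers rules that have incorrect fixed points. Call a rule *semialgebraic* if $X$, $G$, and $\varphi$ are semialgebraic. This includes every rule built from finitely many arithmetic operations and comparisons.

**Corollary 1.** *Suppose that, for each MDP in a subset of $\mathcal P$ of positive Lebesgue measure, a semialgebraic rule has at least one isolated fixed point whose readout is $(v_{-1},\dots,v_\ell)$. Then the bound of Theorem 4 holds.*

In control, a stationary policy is *$\ell$-discount optimal* if it maximizes $(v_{-1}(s),\dots,v_\ell(s))$ lexicographically in every state $s$. The case $\ell=0$ is bias optimality. A *Blackwell-optimal* policy is $\ell$-discount optimal for every $\ell$. Here we call a rule exact if fixed points exist and each of them reads out such a policy.

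**Theorem 5.** *Let $-1\le\ell\le n-2$. Every rule that is exact for an $\ell$-discount optimal policy on $\mathcal P$ has*
$$k\ge(\ell+2)(nm-n-1)+1.$$
*Algorithm 2 has $(\ell+2)nm+1$ numbers and is exact. Almost surely, its policy is $\ell$-discount optimal from some time on.*

*Proof.* (Sketch; complete proof in Appendices B.5 and C.) Start again from an MDP in which all actions tie. A perturbation that breaks a tie at any of the first $\ell+2$ orders favors a competing action for one of its two signs. ∎

Taking $\ell=n-2$ shows that an exact rule for Blackwell optimality needs at least $n^2(m-1)-n+1$ numbers. The whole model has $n^2m$.

## 5. Discussion and Future Work

For one-step rules that are judged by their fixed points, the off-policy offset costs about one number per state. It costs about one number per state–action pair when it must also be optimized.

The main limitation of these results is the class of algorithms. We count the coordinates of a mean update, not bits of memory. We do not cover algorithms whose answer depends on how a limit is approached, such as those that reuse one table for different purposes in successive phases. We also do not cover algorithms that link several transitions, such as multi-step and eligibility-trace methods.

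Linking transitions can change the count. A pointer to a state can stitch off-policy transitions into an on-policy trajectory (cf. Fonteneau et al. 2013), and values can be averaged along that trajectory. With independently sampled transitions, our bounds extend to an algorithm that also has a discrete variable with $M$ values, with $k$ replaced by $k+M-1$. One adjoins the variable's stationary distribution to $x$, and the fixed-point equations remain affine in $p$. The tradeoff for multi-step methods on a single trajectory remains open.

There are smaller gaps as well. Theorems 2 and 5 require correctness on MDPs with exact ties and give no bound for approximate answers. The two bounds in Theorem 5 differ by a factor of about $m/(m-1)$. Our convergence proofs for control use positive transition probabilities.

## A. Algorithm Pseudocodes

Each algorithm processes the transition $(S,A,R,S')$ at time $t=0,1,\dots$, and all right-hand sides use the old values. The constant $\eta$ is positive. The sum of the entries of a table $Q$ is written $\Sigma Q$. As Wan et al. observed, $\eta\Sigma Q$ can replace their separate reward-rate estimate.

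The step size $\alpha$ is the reciprocal of the number of visits so far, including the current one. Visits are counted for the pair $(S,A)$ in Algorithms 1 and 2, and for the state $S$ in Algorithm 3. A vector whose sum is kept fixed counts as $n-1$ numbers.

**Algorithm 1: Distribution-Centered Q-learning.** Initialize $Q$ arbitrarily and $\hat d$ with sum 1.

1. $Q(S,A)\leftarrow Q(S,A)+\alpha\big(R-\eta\Sigma Q+\max_aQ(S',a)-Q(S,A)\big)$.
2. If $A$ is the first maximizer of $Q(S,\cdot)$, then $\hat d\leftarrow\hat d+\alpha\,\hat d(S)(\mathbf 1_{S'}-\mathbf 1_S)$.

Read out $\eta\Sigma Q$ for $g_*$, and $Q-\big(\sum_s\hat d(s)\max_aQ(s,a)\big)\mathbf 1$ for $q_*$.

**Algorithm 2: Nested Differential Q-learning of order $\ell$.** Initialize $Q_0,\dots,Q_{\ell+1}$ arbitrarily and set $\tau=1$. The tolerance $\tau$ ranges over $[0,1]$. With $\mathcal A_0(s)$ the set of all actions, define
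$$V_j(s)=\max_{a\in\mathcal A_j(s)}Q_j(s,a),\qquad \mathcal A_{j+1}(s)=\{a\in\mathcal A_j(s):Q_j(s,a)\ge V_j(s)-\tau\}.$$

1. Set $R^{(0)}=R$, and $R^{(j)}=-V_{j-1}(S)$ for $j\ge1$.
2. For each $j$: $Q_j(S,A)\leftarrow Q_j(S,A)+\alpha\big(R^{(j)}-\eta\Sigma Q_j+V_j(S')-Q_j(S,A)\big)$.
3. $\tau\leftarrow\tau-\tau^2/(t+2)$.

Read out the policy that takes the first action in $\mathcal A_{\ell+2}(s)$. If $\ell\ge0$, also read out $\eta\Sigma Q_0$ for $g_*$ and $Q_0+(\eta\Sigma Q_1)\mathbf 1$ for $q_*$.

**Algorithm 3: Distribution-Centered TD-learning of order $\ell$.** Initialize $F_0$ arbitrarily, $F_1,\dots,F_\ell$ with sum 0, and $\hat d$ with sum 1. Let $\rho=\pi(A\mid S)/b(A\mid S)$.

1. $F_0(S)\leftarrow F_0(S)+\alpha\rho\big(R-\eta\Sigma F_0+F_0(S')-F_0(S)\big)$.
2. For $1\le j\le\ell$: $F_j\leftarrow F_j+\alpha\rho\big(-F_{j-1}(S)+F_j(S')-F_j(S)\big)(\mathbf 1_S-\mathbf 1/n)$.
3. $\hat d\leftarrow\hat d+\alpha\rho\,\hat d(S)(\mathbf 1_{S'}-\mathbf 1_S)$.

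Read out $\eta\Sigma F_0$ for $g_\pi$, and $F_j-(\hat d\cdot F_j)\mathbf 1$ for $v_j$. For $\ell=-1$ only step 1 is kept, which is Differential TD-learning.

## B. Lower-Bound Proofs

All of the proofs use the following observation.

**Lemma B.1.** *Let $W$ be a subspace of $\mathbb R^M$. Let $z\mapsto p_z$ be an affine map from $W\cap[-1,1]^M$ into $\mathcal P$ along which $d_b$ is constant. Let $x$ be a fixed point for $p_0$ of a rule with $k<\dim W$ numbers. Then some $z\in W\cap[-1,1]^M$ has at least $\dim W-k$ coordinates equal to $\pm1$, and $x$ is a fixed point for $p_{tz}$ whenever $|t|\le1$.*

*Proof.* By (2), the map $z\mapsto h(x,p_z)$ is affine, and it vanishes at zero. It is therefore linear, with a kernel $K\subseteq W$ of dimension at least $\dim W-k$. Let $z$ be an extreme point of $K\cap[-1,1]^M$. If fewer than $\dim K$ of its coordinates were $\pm1$, a nonzero vector of $K$ would vanish on all of them. We could then move $z$ both ways along this vector, contradicting extremality. ∎

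The readout is the same for $p_0$ and $p_{tz}$. If the rule has error at most $\varepsilon$, their targets therefore differ by at most $2\varepsilon$.

To change the target chain without changing the behavior chain, we use coefficients $c(s,a)$ satisfying
$$\sum_a\pi(a\mid s)c(s,a)=1,\qquad\sum_ab(a\mid s)c(s,a)=0. \tag{B.1}$$
With $B_s=\{a:\pi(a\mid s)>b(a\mid s)\}$, take
$$c(s,a)=\frac{\mathbb I\{a\in B_s\}-b(B_s\mid s)}{\pi(B_s\mid s)-b(B_s\mid s)}.$$
In prediction, $|c|\le1/\sigma$, and we set $\theta=\sigma/4$. In control, we let $\pi(s)$ be an action of least probability under $b(\cdot\mid s)$. Then $|c|\le1$, and we set $\theta=1/4$. In both cases $\theta\le1/4$ and $\theta|c|\le1/4$.

Given a positive distribution $\nu$ on states, we realize a pair $(P,r)$ as the MDP
$$p(s',R\mid s,a)=\tfrac12\big[P(s'\mid s,a)+R\,r(s,a)\nu(s')\big]. \tag{B.2}$$
This map is affine, and its image lies in $\mathcal P$ when $P(\cdot\mid s,a)\ge\nu/2$ and $|r|<1/2$.

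For $y,w\in\mathbb R^N$, write $\bar y=\frac1N\sum_iy_i$ and $\langle y,w\rangle=\frac1N\sum_iy_iw_i$. The span of a vector, $\mathrm{sp}(\cdot)$, is its largest entry minus its smallest.

### B.1 Lower Bounds for All Centered Values

We prove the lower bound of Theorem 1 together with the first lower bound of Theorem 3.

**The family.** Label the states $0,1,\dots,N$, where $N=n-1$. Below, $i$ and $j$ range over $1,\dots,N$. Set
$$\nu(0)=\tfrac12,\quad\nu(i)=\tfrac1{2N},\qquad u(0)=\tfrac18,\quad u(i)=-\tfrac18,$$
so that $\nu\cdot u=0$. For $y\in[-1,1]^N$ define
$$E(0,0)=0,\quad E(0,j)=\frac{y_j-\bar y}{2N},\quad E(i,0)=\frac{y_i}2,\quad E(i,j)=-\frac{y_i}{2N}.$$
The rows of $E$ sum to zero, and $|E(s,s')|\le2\nu(s')$. Let
$$P(\cdot\mid s,a)=\nu+\theta c(s,a)E(s,\cdot). \tag{B.3}$$
These distributions lie between $\nu/2$ and $3\nu/2$. By (B.1), $d_b=\nu$ and $P_\pi=\mathbf 1\nu^\top+\theta E$.

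The rewards have further parameters $w$ with entries in $[-1,1]$:
$$\begin{aligned}
\text{prediction:}\quad&r(s,a)=u(s)-P(\cdot\mid s,a)\cdot u+w(s)/40,\\
\text{control:}\quad&r(s,a)=q^\circ(s,a)-P(\cdot\mid s,a)\cdot u+w(s,a)/40,
\end{aligned}$$
where $q^\circ(s,a)=u(s)-\frac18\mathbb I\{a\ne\pi(s)\}$. In both cases $|r|<1/2$, so (B.2) gives an affine family with exactly $k_*$ parameters $(w,y)$.

In control, $\pi$ is the unique optimal policy throughout the family. Indeed, up to a constant, $v_\pi=u+f$, where $f$ is the value function of $\pi$ for the reward $w/40$. Since $P_\pi$ contracts spans by a factor of $1/2$, we have $\mathrm{sp}(f)\le1/10$. Any two of the distributions (B.3) are within $1/2$ in total variation. The advantage of an action $a\ne\pi(s)$ is therefore at most $-\frac18+\frac1{20}+\frac1{20}<0$.

**Applying the lemma.** At $(w,y)=0$ the rate is $0$, the centered values are $u$, and in control $q_*=q^\circ$. Take $(w,y)$ from Lemma B.1, with its sign chosen so that $\bar y\ge0$. Write $g,v,d$ for the rate, centered values, and stationary distribution of $\pi$ in this MDP. Then $|g|\le2\varepsilon$ and $\|v-u\|_\infty\le2\varepsilon$. In control, $\|q_*-q^\circ\|_\infty\le2\varepsilon$ as well.

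The Bellman equations in the two cases read
$$\begin{aligned}
w(s)/40&=g+(v-u)(s)-P_\pi(s,\cdot)\cdot(v-u),\\
w(s,a)/40&=g+(q_*-q^\circ)(s,a)-P(\cdot\mid s,a)\cdot(v-u).
\end{aligned}$$
If some entry of $w$ is $\pm1$, then $\varepsilon\ge1/240$ and we are done. Otherwise at least $k_*-k$ entries of $y$ are $\pm1$, so $\langle y,y\rangle\ge(k_*-k)/n$.

**The offset.** Put $Y=\sum_id(i)y_i$. Stationarity gives
$$d(0)=\frac{1+\theta Y}2,\qquad d(j)=\frac{1+\theta d(0)(y_j-\bar y)-\theta Y}{2N}.$$
Multiplying the second equation by $y_j$ and summing yields
$$(2+\theta\bar y)\,Y=\bar y+\theta d(0)\big(\langle y,y\rangle-\bar y^2\big).$$
Thus $Y\ge0$, and so $d(0)\ge1/2$. Using $\bar y\ge\bar y^2$ and $\theta\le1/4$, we obtain $Y\ge\theta\langle y,y\rangle/5$. Since $d\cdot v=0$,
$$2\varepsilon\ge d\cdot(u-v)=d\cdot u=\frac{\theta Y}8\ge\frac{\theta^2}{40}\cdot\frac{k_*-k}n.$$
Substituting the two values of $\theta$ proves both bounds. ∎

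### B.2 Lower Bound for One Centered Value

We now prove the second lower bound of Theorem 3. Label the states $s_\circ,0,1,\dots,N$, where $N=n-2$, and call $s_\circ$ and $0$ the *hubs*. At each hub let $\nu=\frac14$ and $u=\frac18$. At the other states let $\nu=\frac1{2N}$ and $u=-\frac18$.

The parameters are $y,w\in[-1,1]^N$ with $\bar y=\bar w=0$, which gives dimension $2n-6$. Let $E$ vanish between hubs, and set
$$E(0,j)=\frac{y_j+w_j}{2N},\quad E(s_\circ,j)=\frac{y_j-w_j}{2N},\quad E(i,\text{hub})=\frac{y_i}4,\quad E(i,j)=-\frac{y_i}{2N}.$$
Again the rows sum to zero and $|E(s,s')|\le2\nu(s')$. Use the transitions (B.3) and the rewards
$$r(s,a)=u(s)-P(\cdot\mid s,a)\cdot u+w(s)/8,$$
with $w=0$ at the hubs. This is an affine family in $\mathcal P$ with $d_b=\nu$. By linearity of (1) in the reward,
$$v_\pi=u-(d\cdot u)\mathbf 1+f/8, \tag{B.4}$$
where $d=d_\pi$ and $f$ is the centered value function for the reward $w$.

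Put $Y=\sum_id(i)y_i$. By stationarity the two hubs have equal probability, with total $\delta=(1+\theta Y)/2$, and
$$d(j)=\frac{1+\theta\delta y_j-\theta Y}{2N}.$$
Writing $\lambda=d\cdot w$, we obtain
$$Y=\tfrac12\theta\delta\langle y,y\rangle,\qquad\lambda=\tfrac12\theta\delta\langle y,w\rangle. \tag{B.5}$$

Let $\beta=\frac\theta2\big(\langle w,w\rangle+\theta\lambda\langle y,w\rangle\big)$, and define
$$\tilde f(i)=w_i-\lambda+\theta\lambda y_i,\qquad\tilde f(0)=\lambda+\beta,\qquad\tilde f(s_\circ)=\lambda-\beta.$$
We check that $\tilde f=w-\lambda\mathbf 1+P_\pi\tilde f$. We have $\nu\cdot\tilde f=0$ and $(E\tilde f)(i)=\lambda y_i$, which gives the equation at state $i$. At the two hubs the right-hand side equals
$$-\lambda+\tfrac\theta2\big(\langle y,w\rangle+\theta\lambda\langle y,y\rangle\big)\pm\beta.$$
By (B.5), the middle term is $\lambda(1+\theta Y)/\delta=2\lambda$, as required.

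Next,
$$d\cdot\tilde f=\delta\lambda+\lambda-(1-\delta)\lambda+\theta\lambda Y=\lambda(1+2\theta Y).$$
Centering $\tilde f$ therefore gives $f(s_\circ)=-\beta-2\theta\lambda Y$. Also $d\cdot u=\theta Y/8$, so (B.4) becomes
$$u(s_\circ)-v_\pi(s_\circ)=\tfrac18\big[\theta Y(1+2\lambda)+\beta\big].$$
From (B.5) we have $Y\ge0$, hence $\delta\ge1/2$ and $Y\ge\theta\langle y,y\rangle/4$. We also have $|\lambda|\le1/8$ and $\lambda\langle y,w\rangle\ge0$. It follows that
$$u(s_\circ)-v_\pi(s_\circ)\ge\frac{\theta^2}{50}\big(\langle y,y\rangle+\langle w,w\rangle\big).$$
At $(y,w)=0$ the target is $u(s_\circ)$. Lemma B.1 now gives $2\varepsilon\ge\theta^2(2n-6-k)/(50n)$, and $\theta=\sigma/4$ completes the proof. ∎

### B.3 Perturbations of a Markov Reward Process

Let $P$ be a positive stochastic matrix and $r$ a reward vector, with $d$ and $v_j$ as in Section 4. The deviation matrix $D=(I-P+\mathbf 1d^\top)^{-1}-\mathbf 1d^\top$ satisfies
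$$D\mathbf 1=0,\qquad D(I-P)=(I-P)D=I-\mathbf 1d^\top.$$
Moreover, $v_j=(-1)^jD^{j+1}r$ for $j\ge0$.

Let $(P',r')=(P+E,r+e)$ be another such pair, with stationary distribution $d'$ and terms $v_j'$. Define
$$\psi_0=e+Ev_0,\qquad\psi_j=Ev_j\quad(j\ge1).$$
The following identities are classical in substance (Schweitzer 1968, Veinott 1969).

**Lemma B.2.**

*(a) Let $j\ge0$. If $\psi_0=\dots=\psi_{j-1}=0$, then $v_i'=v_i$ for $i<j-1$, and $v_{j-1}'=v_{j-1}+(d'\cdot\psi_j)\mathbf 1$.*

*(b) If $v_i'=v_i$ for all $i\le\ell$, then $\psi_0=\dots=\psi_\ell=0$ and $d'\cdot\psi_{\ell+1}=0$.*

*(c) The stationary distribution $d_t$ of $P+tE$ satisfies $d_t^\top=d^\top+t\,d^\top ED+O(t^2)$.*

*Proof.* Equations (1) and (3) give
$$(I-P')v_0=r'-v_{-1}-\psi_0,\qquad(I-P')v_j=-v_{j-1}-\psi_j\quad(j\ge1). \tag{B.6}$$
Multiplying the first equation by $d'$ proves (a) for $j=0$. Suppose (a) holds for $j$, and also $\psi_j=0$. Then $v_j$ and $v_j'$ solve the same equation, so they differ by a constant. Equation $j+1$ gives $d'\cdot v_j=-d'\cdot\psi_{j+1}$, which identifies the constant and completes the induction.

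For (b), compare (B.6) with the equations defining $v_j'$, and then use (a). For (c), multiply $d_t^\top(I-P)=t\,d_t^\top E$ by $D$ to obtain $d_t^\top=d^\top+t\,d_t^\top ED$. ∎

Call $(P,r)$ *generic* if $\mathbf 1,v_1,\dots,v_{n-1}$ form a basis. The corresponding determinant is a rational function of $(P,r)$. It is nonzero when $P$ is symmetric with distinct eigenvalues and $r$ has a nonzero component along each eigenvector, by the Vandermonde formula. The average of the uniform matrix and the simple random walk on a path that holds at its ends is one such $P$. Generic pairs are therefore dense.

At a generic pair, the map $(E,e)\mapsto(\psi_0,\dots,\psi_{n-1})$ is a linear bijection from $\{(E,e):E\mathbf 1=0\}$ onto $(\mathbb R^n)^n$. We may thus specify a perturbation by choosing its $\psi_j$ freely, one row at a time.

A row $(E(s,\cdot),e(s))$ is added to a pair $(s,a)$ of an MDP by adding $\frac12[E(s,s')+R\,e(s)/n]$ to $p(s',R\mid s,a)$. Small perturbations of this kind stay in $\mathcal P$.

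### B.4 Lower Bound for Higher-Order Values

*Proof of the lower bound in Theorem 4.* Add $c(s,a)$ times row $s$ of $(E,e)$ to each pair $(s,a)$. By (B.1), this changes $(P_\pi,r_\pi)$ by $(E,e)$ and leaves $P_b$ unchanged. In particular, $U$ contains an MDP whose pair $(P,r)=(P_\pi,r_\pi)$ is generic. Fix this MDP and one of its fixed points.

Consider the perturbations in which $\psi_0,\dots,\psi_\ell$ are arbitrary and, if $\ell\le n-2$,
$$\psi_{\ell+1}=\kappa_{\ell+1}\mathbf 1+(I-P)\sum_{j=\ell+2}^{n-1}\kappa_jv_j,\qquad\psi_j=\kappa_j\mathbf 1\quad(\ell+2\le j\le n-1).$$
Here $\kappa_{\ell+1},\dots,\kappa_{n-1}$ are real numbers. The number of parameters is
$$(\ell+1)n+(n-1-\ell)=(\ell+2)(n-1)+1.$$
Suppose $k$ is smaller. Then Lemma B.1, applied to a rescaled family inside $U$, gives a nonzero parameter vector along whose small multiples $v_{-1},\dots,v_\ell$ are unchanged.

By Lemma B.2(b), $\psi_0=\dots=\psi_\ell=0$. If $\ell=n-1$, this is already a contradiction. Otherwise the same lemma gives $d_t\cdot\psi_{\ell+1}=0$ for all small $t\ne0$. Now
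$$d\cdot\psi_{\ell+1}=\kappa_{\ell+1},\qquad d^\top ED\psi_{\ell+1}=\sum_{j=\ell+2}^{n-1}\kappa_j\,d^\top Ev_j=\sum_{j=\ell+2}^{n-1}\kappa_j^2.$$
By Lemma B.2(c), both expressions vanish. All parameters are therefore zero, a contradiction. ∎

*Proof of Corollary 1.* For each ball $B\subseteq\mathbb R^k$ with rational center and radius, let $U_B$ be the set of MDPs that have exactly one fixed point in $B$, with a correct readout. Both $d_b$ and the target are rational functions of $p$. Hence $U_B$ is semialgebraic by the Tarski–Seidenberg theorem, which states that projections of semialgebraic sets are semialgebraic (Bochnak, Coste, & Roy 1998).

These countably many sets cover a set of positive measure, so one of them has positive measure. Being semialgebraic, it has nonempty interior. The rule restricted to $X\cap B$ is exact on this interior, and Theorem 4 applies. ∎

### B.5 Lower Bounds with Ties

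Take an MDP in $\mathcal P$ in which all actions at a state have the same effect and the resulting pair $(P,r)$ is generic. Then $d_b=d$, $g_*=g$, and $q_*(s,a)=v_0(s)$. Fix one of its fixed points.

We perturb each pair $(s,a)$ by its own row, specified by numbers $\psi_j(s,a)$ for $0\le j\le n-1$. A stationary policy $\mu$ then experiences the perturbation
$$\psi_j^\mu(s)=\sum_a\mu(a\mid s)\psi_j(s,a).$$
Because $\mathbf 1,v_1,\dots,v_{n-1}$ form a basis, $d_b$ is unchanged exactly when
$$d\cdot\psi_j^b=0\qquad(1\le j\le n-1). \tag{B.7}$$

*Proof of the lower bound in Theorem 2.* Let $\pi$ and $c$ be as chosen for control in (B.1). Let $\psi_0$ be arbitrary, and set
$$\psi_1(s,a)=f(s)+f'(s,a),\qquad\psi_j(s,a)=\kappa_jc(s,a)\quad(2\le j\le n-1).$$
Here $f=(I-P)\sum_{j=2}^{n-1}\kappa_jv_j$, and $f'$ is any table with $\sum_ab(a\mid s)f'(s,a)=0$ for all $s$. Condition (B.7) holds, and the number of parameters is
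$$nm+n(m-1)+(n-2)=2nm-2.$$
Suppose $k$ is smaller. Then $(g_*,q_*)$ is unchanged along the small multiples $t$ of some nonzero parameter vector. The Bellman equation for $q_*$ forces $\psi_0=0$.

By Lemma B.2(a), every policy $\mu$ then has rate $g$ and centered values $v_0+t(d_t^\mu\cdot\psi_1^\mu)\mathbf 1$, where $d_t^\mu$ is its stationary distribution. Since $v_*=\max_aq_*(\cdot,a)$ is still $v_0$,
$$t\,d_t^\mu\cdot\psi_1^\mu\le0\quad\text{for small }t\text{ of either sign}. \tag{B.8}$$
Dividing by $t$ and letting $t\to0$ from each side gives $d\cdot\psi_1^\mu=0$ for every $\mu$. Since $d>0$, the table $\psi_1(s,a)$ does not depend on $a$, and so $f'=0$.

Now take $\mu=\pi$, for which $\psi_j^\pi=\kappa_j\mathbf 1$ when $j\ge2$. By Lemma B.2(c), the left-hand side of (B.8) is $t^2\sum_j\kappa_j^2+O(t^3)$. Every $\kappa_j$ is therefore zero, a contradiction. ∎

*Proof of the lower bound in Theorem 5.* Let $\mu$ be the possibly randomized policy read out at the fixed point. Consider the perturbations that satisfy (B.7), have $\psi_j=0$ for $j>\ell+1$, and have $\psi_j^\mu=0$ for all $j$. They form a space of dimension at least
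$$(\ell+2)n(m-1)-(\ell+1)=(\ell+2)(nm-n-1)+1.$$
Suppose $k$ is smaller. Then $\mu$ remains $\ell$-discount optimal along the small multiples $t$ of some nonzero perturbation in this space. The chain and rewards of $\mu$ itself do not change.

Let $j\le\ell+1$ be the least index with $\psi_j\ne0$. Choose $(s,a)$ and the sign of $t$ so that $t\psi_j(s,a)>0$. Change $\mu$ to take action $a$ in state $s$. By Lemma B.2(a), this preserves $v_i$ for $i<j-1$ and strictly increases $v_{j-1}$. Since $j-1\le\ell$, this contradicts the optimality of $\mu$. ∎

## C. Convergence Proofs

We first prove one lemma that serves all three algorithms. It is an instance of the standard ODE method, with a rate that we need for resolving ties.

Let $Z_t=(S_t,A_t,R_{t+1},S_{t+1})$. For $z=(s,a,R,s')$, let $\omega(z)=p(s',R\mid s,a)$ if visits are counted for pairs. Let $\omega(z)=b(a\mid s)p(s',R\mid s,a)$ if they are counted for states.

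By the law of the iterated logarithm for finite irreducible Markov chains, every visit count up to time $t$ almost surely equals $t$ times its stationary frequency plus $O(t^{2/3})$. On $\{Z_i=z\}$ we thus have $\alpha_i=1/(\lambda i)+O(i^{-4/3})$, where $\lambda>0$ is the frequency of the counted state or pair. Summation by parts then gives, almost surely and uniformly in $t'\ge t$,
$$\alpha_t=O(1/t),\qquad\sum_{i=t}^{t'-1}\alpha_i\mathbb I\{Z_i=z\}=\omega(z)\log(t'/t)+O(t^{-1/3}). \tag{C.1}$$
We fix a sample path on which (C.1) holds. Constants may depend on this path.

**Lemma C.1.** *Suppose that, for all large $t$,*
$$x_{t+1}=x_t+\alpha_t\big(H(x_t,Z_t)+\xi_t\big),$$
*where $H$ is globally Lipschitz in $x$ and $\xi_t=O(t^{-\gamma})$ for some $\gamma>0$. Let $h(x)=\sum_z\omega(z)H(x,z)$, and suppose $x_*$ is globally exponentially stable for $\dot x=h(x)$. Then $\|x_t-x_*\|=O(t^{-\gamma'})$ for some $\gamma'>0$.*

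*Proof.* Let $e_t=\|x_t-x_*\|$ and $\beta=\min\{\gamma,1/3\}$. Choose an integer $B\ge2$ such that the ODE at least halves the distance to $x_*$ in time $\log B$.

On the block $[t,Bt]$ the step sizes have a bounded sum. By the discrete Gronwall inequality, the sequence $i\mapsto H(x_i,z)$ has size and total variation $O(1+e_t)$ on this block. Summation by parts with (C.1) gives, for $t\le t'\le Bt$,
$$x_{t'}=x_t+\sum_{i=t}^{t'-1}h(x_i)\log\frac{i+1}i+O\big((1+e_t)t^{-\beta}\big).$$
This is a perturbed Euler scheme with steps $O(1/t)$. By Gronwall's inequality again, $x_{t'}$ is within $O((1+e_t)t^{-\beta})$ of the ODE solution from $x_t$ at time $\log(t'/t)$. In particular,
$$e_{Bt}\le\tfrac12e_t+O\big((1+e_t)t^{-\beta}\big).$$
For large $t_0$, the errors at the times $t_0B^i$ therefore decay geometrically in $i$. The same comparison bounds the errors within each block. ∎

### C.1 Distribution-Centered TD-learning

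Write $P=P_\pi$ and $\Pi=I-\mathbf 1\mathbf 1^\top/n$. The mean updates of Algorithm 3 are
$$\dot F_0=r_\pi+(P-I-\eta\mathbf 1\mathbf 1^\top)F_0,\qquad\dot F_j=\Pi\big((P-I)F_j-F_{j-1}\big),\qquad\dot{\hat d}=(P^\top-I)\hat d.$$
This linear system is block triangular.

The first block maps $\mathbf 1$ to $-\eta n\mathbf 1$ and acts as $P-I$ on the quotient by constant vectors. On vectors of sum zero, each $F_j$ block is this quotient map, and the $\hat d$ block is its transpose. Every eigenvalue is thus $-\eta n$ or $\lambda-1$, where $\lambda\ne1$ is an eigenvalue of $P$. All have negative real part, so there is a unique, globally exponentially stable fixed point.

At the fixed point, $\hat d=d_\pi$, $\eta\Sigma F_0=g_\pi$, and $F_0-v_0$ is constant. If $F_{j-1}-v_{j-1}$ is constant, then so is $(I-P)(F_j-v_j)$. Multiplying by $d_\pi$ shows that this constant is zero, and hence $F_j-v_j$ is constant. The readout is therefore exact, and Lemma C.1 gives convergence. For $\ell\ge0$ the rule has $n+\ell(n-1)+(n-1)$ numbers, as claimed. ∎

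### C.2 Distribution-Centered Q-learning

Fix any expected rewards $\tilde r(s,a)$ and any nonempty action sets $\mathcal A'(s)$. Define
$$(TQ)(s,a)=\tilde r(s,a)+\sum_{s'}P(s'\mid s,a)\max_{a'\in\mathcal A'(s')}Q(s',a').$$
The operator $T$ commutes with adding constants. Because all transition probabilities are positive, it contracts spans by some factor $\beta<1$. Consequently,
$$\dot Q=TQ-Q-\eta(\Sigma Q)\mathbf 1 \tag{C.2}$$
has a unique equilibrium $q$.

This equilibrium is globally exponentially stable. To see this, let $\Delta=Q-q$. Variation of constants gives
$$e^t\,\mathrm{sp}\,\Delta(t)\le\mathrm{sp}\,\Delta(0)+\beta\int_0^te^u\,\mathrm{sp}\,\Delta(u)\,du,$$
and hence $\mathrm{sp}\,\Delta(t)\le e^{-(1-\beta)t}\,\mathrm{sp}\,\Delta(0)$. Every entry of $TQ-Tq$ lies between the smallest and largest entries of $\Delta$. Thus
$$\frac{d}{dt}\Sigma\Delta=-\eta nm\,\Sigma\Delta+O(\mathrm{sp}\,\Delta),$$
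so $\Sigma\Delta$ also decays exponentially.

In Algorithm 1, take $\tilde r=r$ and allow all actions. Then $\eta\Sigma q=g_*$, and $q-q_*$ is constant. By Lemma C.1, $Q$ converges to $q$.

Every state is recurrent, so uniqueness of the optimal policy $\pi_*$ makes the maximizer of $q(s,\cdot)$ unique in each state. The greedy policy therefore equals $\pi_*$ from some time on. After that time, the mean update of $\hat d$ is $(P_{\pi_*}^\top-I)\hat d$, and Lemma C.1 gives $\hat d\to d_{\pi_*}$. The only fixed point is $(q,d_{\pi_*})$, and its readout is $(g_*,q_*)$. ∎

### C.3 Nested Differential Q-learning

**Exactness.** At a fixed point, $\tau=0$. Given the earlier tables, $Q_j$ must be the unique equilibrium of (C.2) with action sets $\mathcal A_j$. Its reward is $r$ for $j=0$ and $-V_{j-1}$ otherwise. There is thus exactly one fixed point.

A policy $\pi$ with $\pi(s)\in\mathcal A_{\ell+2}(s)$ attains every maximum $V_j(s)$. As in Appendix C.1, $V_j$ then differs by a constant from the term $v_j$ of $\pi$.

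View any other stationary policy $\mu$ as a perturbation of $\pi$. The vectors in Lemma B.2 are
$$\psi_j(s)=\sum_a\mu(a\mid s)Q_j(s,a)-V_j(s)\qquad(0\le j\le\ell+1).$$
By induction, if $\psi_0=\dots=\psi_{j-1}=0$, then $\mu$ is supported on $\mathcal A_j$, and so $\psi_j\le0$. Lemma B.2(a) shows that the first nonzero $\psi_j$ makes $\mu$ lexicographically worse than $\pi$. If there is none, the two policies agree in $v_{-1},\dots,v_\ell$. Hence $\pi$ is $\ell$-discount optimal.

For $\ell\ge0$ we have $\eta\Sigma Q_0=g_*$ and $\eta\Sigma Q_1=-d_\pi\cdot V_0$. Therefore $v_*=V_0+(\eta\Sigma Q_1)\mathbf 1$, and the readout for $q_*$ is correct.

**Convergence.** The tolerance satisfies
$$\frac1{\tau_{t+1}}-\frac1{\tau_t}=\frac1{t+2-\tau_t},$$
so $\tau_t\sim1/\log t$. We show by induction on $j$ that $Q_j$ converges at a polynomial rate and that the sets $\mathcal A_{j+1}$ eventually equal their fixed-point values.

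Suppose this holds for all smaller indices. From some time on, $Q_j$ is updated with fixed action sets, and its rewards differ from their fixed-point values by $O(t^{-\gamma})$ for some $\gamma>0$. By Lemma C.1 and the stability of (C.2), $Q_j$ converges at a polynomial rate.

Its error is therefore eventually less than $\tau_t/2$, so every action that is tied at the fixed point is kept in $\mathcal A_{j+1}$. Every other action in $\mathcal A_j$ has a positive gap and is eventually excluded, because $\tau_t\to0$. This completes the induction. The readout policy is eventually the one at the fixed point, and the numerical readouts converge. ∎
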